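# A MULTIPLIER-FREE PROOF OF HIGHER ORDER SYMMETRIC DUALITY FOR MULTIOBJECTIVE FRACTIONAL PROGRAMS OVER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the strong duality theorem of Kaur and Sharma for higher order nondifferentiable symmetric fractional programs over cones. The Fritz John conditions are replaced by one change of variables and two explicit perturbations of an efficient solution. As in the original argument, the smooth data have second derivatives, taken here to be continuous, and the ordering cone contains the nonnegative orthant. One hypothesis is misstated in print, and a counterexample shows that the printed statement is false. We prove the theorem with that hypothesis in the form used by the original proof, and keep or weaken the others. The corresponding weak and converse duality theorems are included.

**Keywords:** Higher Order Symmetric Duality, Fractional Programs, Nondifferentiable Programs, Legendre Transformation, Cone Constraints.

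**MSC:** 90C29, 90C30, 90C32, 90C46.

## 1. INTRODUCTION

Two programs form a symmetric pair when each is the dual of the other. Such pairs were constructed by Dorn [10] for quadratic objectives and by Dantzig et al. [7] for general nonlinear ones. Cone constraints were brought in by Bazaraa and Goode [2], and support functions by Mond and Schechter [15]. Chandra et al. [5] treated fractional objectives, and Weir [18] treated several of them at once.

Second and higher order pairs contain an auxiliary vector $p$. They were studied by Bector and Chandra [3], Chen [6], Gulati and Gupta [13], and Suneja and Louhan [17]. Their strong duality theorems are delicate: Agarwal et al. [1] filled gaps in [6], and Debnath et al. [8] removed a hypothesis from a related result. Dubey and Gupta [11] considered a nondifferentiable multiobjective fractional pair with cone constraints. Kaur and Sharma [14] extended this model by ordering the objectives with a cone $K$.

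The main result of [14] is its strong duality theorem, Theorem 11. Its proof, like the other proofs of this type known to us, starts from a multiplier rule. It introduces six groups of multipliers and twelve optimality conditions, excludes the degenerate cases, and then eliminates the multipliers.

In this paper we work directly with feasible points. The gradients $b_i$ that occur in the constraints are taken as independent variables in place of the $p_i$. Rescaling a single $b_i$ then shows that $p=0$. Moving along a line segment gives one inequality, from which all the dual constraints are read off. Beyond elementary calculus, only the implicit function theorem and the separation of convex sets are needed.

The change of variables is a Legendre transformation, a classical device in duality theory (see Dennis [9] and Ekeland [12]). The identity $p_i^Tb_i=0$ in our first step is obtained with multipliers in [14, Eq. (35)]. The weak duality argument is that of [14] in condensed form, and is included to keep the paper self-contained.

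Theorem 11 of [14] cannot be proved exactly as printed. Its hypothesis (iv) contains gradients with respect to $y$ where its proof needs gradients with respect to $p_i$, and Example 8 shows that this makes the statement false. We prove the corrected statement. Like [14], we use second derivatives and the inclusion $\mathbb R^k_+\subseteq K$. Remark 7 compares the hypotheses in detail.

## 2. PRELIMINARIES AND DEFINITIONS

Throughout, $K\subset\mathbb R^k$ is a closed convex pointed cone with $\mathbb R^k_+\subseteq K$, and $e=(1,\dots,1)^T$.

**Definition 1.** *A feasible point with objective value $\bar l$ is efficient for a $K$-minimization problem if no feasible value $l$ satisfies $\bar l-l\in K\setminus\{0\}$. For $K$-maximization, $\bar l-l$ is replaced by $l-\bar l$.*

**Definition 2.** *The positive polar of a cone $A$ is $A^*=\{a: a^Tx\ge0\text{ for all }x\in A\}$.*

If $\lambda\in\operatorname{int}K^*$, then $\lambda^T\kappa>0$ for every $\kappa\in K\setminus\{0\}$. In particular, every $\lambda_i$ is positive.

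**Definition 3.** *The support function of a nonempty compact convex set $W$ is $S(x|W)=\max\{x^Tw:w\in W\}$.*

It is convex and positively homogeneous in $x$, and additive in $W$. For a closed convex cone $A$ we use two standard facts [16, Sections 11 and 14].

* **(F1)** $A^{**}=A$.
* **(F2)** If $S(x|W)\ge0$ for all $x\in A$, then $W\cap A^*\ne\emptyset$.

Indeed, if $W$ and $A^*$ were disjoint, strict separation would give $x\in A^{**}=A$ with $S(x|W)<0$.

The next notion, from [14], extends the $(\Phi,\rho)$-convexity of Caristi et al. [4]. Let $X\subseteq\mathbb R^n$ be open, let $\rho\in\mathbb R^k$, and let $\Phi(x,u;\cdot)$ be a real convex function on $\mathbb R^{n+1}$ for all $x,u\in X$.

**Definition 4.** *A differentiable map $\psi:X\to\mathbb R^k$ is higher order $K$-$(\Phi,\rho)$-convex at $u$ with respect to $h=(h_1,\dots,h_k)$ and $q=(q_1,\dots,q_k)$ if, for every $x\in X$, the vector with components*
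$$\psi_i(x)-\psi_i(u)-h_i(u,q_i)+q_i^T\nabla_{q_i}h_i(u,q_i)-\Phi\big(x,u;(\nabla\psi_i(u)+\nabla_{q_i}h_i(u,q_i),\rho_i)\big)$$
*belongs to $K$.*

## 3. HIGHER ORDER SYMMETRIC PROGRAMS

For $j=1,2$, let $A_j$ be a closed convex cone contained in an open set $S_j\subseteq\mathbb R^{n_j}$. For $i=1,\dots,k$, the data are:

1. differentiable functions $f_i,g_i$ on $S_1\times S_2$;
2. differentiable functions $F_i,G_i$ on $S_1\times S_2\times\mathbb R^{n_2}$ and $\bar F_i,\bar G_i$ on $S_1\times S_2\times\mathbb R^{n_1}$;
3. nonempty compact convex sets $B_i,E_i\subset\mathbb R^{n_1}$ and $D_i,C_i\subset\mathbb R^{n_2}$.

The set $C_i$ is called $F_i$ in [14]. With the functions evaluated at $(x,y)$ or $(x,y,p_i)$, put
$$\begin{aligned}
N_i&=f_i+S(x|B_i)-y^Tz_i+F_i-p_i^T\nabla_{p_i}F_i,\\
Q_i&=g_i-S(x|E_i)+y^Tr_i+G_i-p_i^T\nabla_{p_i}G_i,\\
b_i&=\nabla_yf_i-z_i+\nabla_{p_i}F_i-l_i(\nabla_yg_i+r_i+\nabla_{p_i}G_i).
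\end{aligned}$$
With the functions evaluated at $(u,v)$ or $(u,v,q_i)$, put
$$\begin{aligned}
\hat N_i&=f_i-S(v|D_i)+u^Tw_i+\bar F_i-q_i^T\nabla_{q_i}\bar F_i,\\
\hat Q_i&=g_i+S(v|C_i)-u^Tt_i+\bar G_i-q_i^T\nabla_{q_i}\bar G_i,\\
c_i&=\nabla_xf_i+w_i+\nabla_{q_i}\bar F_i-m_i(\nabla_xg_i-t_i+\nabla_{q_i}\bar G_i).
\end{aligned}$$
The fractional objectives are $l_i=N_i/Q_i$ and $m_i=\hat N_i/\hat Q_i$. The theorems of [14] concern the following parametric form of the two programs.

**Primal (EMNSP).** $K$-minimize $l=(l_1,\dots,l_k)$ over $(x,y,l,z,r,\lambda,p)$ subject to
$$N_i-l_iQ_i=0,\quad i=1,\dots,k,\tag{1}$$
$$-\sum_i\lambda_ib_i\in A_2^*,\tag{2}$$
$$y^T\sum_i\lambda_ib_i\ge0,\tag{3}$$
$$\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1,\quad x\in A_1,\quad z_i\in D_i,\quad r_i\in C_i.\tag{4}$$

**Dual (EMNSD).** $K$-maximize $m=(m_1,\dots,m_k)$ over $(u,v,m,w,t,\lambda,q)$ subject to
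$$\hat N_i-m_i\hat Q_i=0,\quad i=1,\dots,k,\tag{5}$$
$$\sum_i\lambda_ic_i\in A_1^*,\tag{6}$$
$$u^T\sum_i\lambda_ic_i\le0,\tag{7}$$
$$\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1,\quad v\in A_2,\quad w_i\in B_i,\quad t_i\in E_i.\tag{8}$$

As in [14], we assume that numerators are nonnegative and denominators positive at feasible points. Thus $l_i\ge0$ and $m_i\ge0$ there.

## 4. DUALITY RESULTS

**Theorem 5 (Weak Duality Theorem).** *Let $(x,y,l,z,r,\lambda,p)$ and $(u,v,m,w,t,\lambda,q)$ be feasible for (EMNSP) and (EMNSD), respectively. Assume that:*

*(i) the map with components $\psi_i=f_i(\cdot,v)+(\cdot)^Tw_i-m_i(g_i(\cdot,v)-(\cdot)^Tt_i)$ is higher order $K$-$(\Phi^1,\rho^1)$-convex at $u$ with respect to $(\bar F_i-m_i\bar G_i)_i$ and $q$;*

*(ii) the map with components $\chi_i=-f_i(x,\cdot)+(\cdot)^Tz_i+l_i(g_i(x,\cdot)+(\cdot)^Tr_i)$ is higher order $K$-$(\Phi^2,\rho^2)$-convex at $y$ with respect to $(-F_i+l_iG_i)_i$ and $p$;*

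*(iii) $\Phi^1(x,u;(a,\lambda^T\rho^1))\ge-a^Tu$ for all $a\in A_1^*$, and $\Phi^2(v,y;(a,\lambda^T\rho^2))\ge-a^Ty$ for all $a\in A_2^*$;*

*(iv) the numbers $\omega_i=g_i(x,v)+v^Tr_i-x^Tt_i$ are positive, and $(\omega_1\kappa_1,\dots,\omega_k\kappa_k)\in K$ whenever $\kappa\in K$.*

*Then $m-l\notin K\setminus\{0\}$.*

These are the hypotheses of [14, Theorem 10] as its proof uses them. We have corrected the signs of the linear terms in (ii), and written out the scaling condition in (iv) as it is needed for [14, Eq. (9)].

*Proof.* Put $\bar H_i=\bar F_i-m_i\bar G_i$ and $\nu_i=f_i(x,v)+x^Tw_i-v^Tz_i$. Take the inner product of the vector in (i) with $\lambda$. The convexity of $\Phi^1$, together with (iii), (6) and (7), gives
$$\sum_i\lambda_i\big[\psi_i(x)-\psi_i(u)-\bar H_i+q_i^T\nabla_{q_i}\bar H_i\big]\ge\Phi^1\Big(x,u;\Big(\sum_i\lambda_ic_i,\lambda^T\rho^1\Big)\Big)\ge0.$$
By (5),
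$$\psi_i(u)+\bar H_i-q_i^T\nabla_{q_i}\bar H_i=S(v|D_i)+m_iS(v|C_i)\ge v^Tz_i+m_iv^Tr_i.$$
Hence $\sum_i\lambda_i(\nu_i-m_i\omega_i)\ge0$. The same computation with (ii) and (1)–(3) gives $\sum_i\lambda_i(l_i\omega_i-\nu_i)\ge0$. Adding, we get $\sum_i\lambda_i\omega_i(m_i-l_i)\le0$. If $m-l\in K\setminus\{0\}$, this sum would be positive by (iv). □

**Theorem 6 (Strong Duality Theorem).** *Let $f_i,g_i,F_i,G_i$ be twice continuously differentiable. Let $(\bar x,\bar y,\bar l,\bar z,\bar r,\bar\lambda,\bar p)$ be efficient for (EMNSP), let $\bar b_i$ be the value of $b_i$ there, and fix $\lambda=\bar\lambda$ in (EMNSD). Assume that:*

*(i) at $(\bar x,\bar y,0)$, all $F_i,G_i$ vanish together with their gradients in $x,y,p_i$, and all $\bar F_i,\bar G_i$ vanish together with their gradients in $q_i$;*

*(ii) each matrix $J_i=\nabla_{p_ip_i}(F_i-\bar l_iG_i)(\bar x,\bar y,\bar p_i)$ is nonsingular;*

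*(iii) $\bar b_1,\dots,\bar b_k$ are linearly independent;*

*(iv) if $\bar p\ne0$, then $\bar p_i^T\bar b_i\ne0$ for some $i$.*

*Then $\bar p=0$, and there are $\bar w_i\in B_i$ and $\bar t_i\in E_i$ such that $(\bar x,\bar y,\bar l,\bar w,\bar t,\bar\lambda,\bar q=0)$ is feasible for (EMNSD), with the same objective value $\bar l$. If the hypotheses of Theorem 5 hold for the given primal point and every dual feasible point, then this point is efficient for (EMNSD).*

*Proof.* Write $\zeta_i=(x,y,z_i,r_i)$ and $H_i=F_i-l_iG_i$. At the given point, the Jacobian of $b_i$ with respect to $p_i$ is $J_i$. By (ii) and the implicit function theorem, $p_i$ is locally a $C^1$ function of $(\zeta_i,l_i,b_i)$, so we may use $b_i$ as an independent variable in its place. Constraints (2)–(4) keep their form, and (1) becomes $R_i=0$, where
$$R_i(\zeta_i,l_i,b_i)=S(x|B_i)+l_iS(x|E_i)+\big[f_i-l_ig_i-y^Tz_i-l_iy^Tr_i\big]+\big[H_i-p_i^T\nabla_{p_i}H_i\big].\tag{9}$$
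Both brackets are $C^1$. At the given point, the $p_i$-gradient of the last bracket is $-J_i\bar p_i$, and $\partial p_i/\partial b_i=J_i^{-1}$. Therefore
$$\nabla_{b_i}R_i=-\bar p_i.\tag{10}$$
Since $\mathbb R^k_+\subseteq K$, efficiency means in particular that no feasible point lowers some $l_i$ without raising another.

**Step 1: $\bar p=0$.** Suppose that $\bar p_i^T\bar b_i\ne0$ for some $i$. By (10), the function $R_i(\bar\zeta_i,l_i,s\bar b_i)$ has nonzero $s$-derivative at its zero $(l_i,s)=(\bar l_i,1)$. It therefore has a zero with $l_i<\bar l_i$ and $s$ arbitrarily close to $1$.

Replace $(\bar l_i,\bar b_i,\bar\lambda_i)$ by $(l_i,s\bar b_i,\bar\lambda_i/s)$, and rescale $\lambda$ so that $\lambda^Te=1$. Then $\lambda$ stays in the open cone $\operatorname{int}K^*$, and $\sum_j\lambda_jb_j$ changes only by a positive factor. The new point is feasible, with $l_i$ lowered and the other objectives unchanged. This is impossible, so (iv) gives $\bar p=0$.

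**Step 2: one inequality.** Define the compact convex sets
$$W_i=\nabla_x(f_i-\bar l_ig_i)(\bar x,\bar y)+B_i+\bar l_iE_i,\qquad W=\sum_i\bar\lambda_iW_i.$$
Take any $x\in A_1$, $z_i\in D_i$, $r_i\in C_i$ and $a\in A_2^*$, and put
$$\Delta_i=S(x|W_i)-S(\bar x|W_i)-\bar y^T(z_i-\bar z_i)-\bar l_i\bar y^T(r_i-\bar r_i).$$
We claim that
$$\sum_i\bar\lambda_i\Delta_i+a^T\bar y\ge0.\tag{11}$$

Suppose that the left side equals $-2\varepsilon<0$. By (iii), there is $\eta$ with $\bar b_i^T\eta=-\Delta_i-\varepsilon$ for all $i$. The vector $\bar b=\sum_i\bar\lambda_i\bar b_i$ then satisfies $\bar b^T\eta-a^T\bar y=\varepsilon$. Keep $\lambda=\bar\lambda$, and for small $\tau>0$ set
$$\zeta_i(\tau)=\bar\zeta_i+\tau(x-\bar x,\ \eta,\ z_i-\bar z_i,\ r_i-\bar r_i),\qquad b_i(\tau)=\bar b_i-\tau a.$$
Constraint (4) holds by convexity, and (2) holds because $-\bar b+\tau a\in A_2^*$. Constraint (3) holds because
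$$(\bar y+\tau\eta)^T(\bar b-\tau a)=\bar y^T\bar b+\tau\varepsilon+O(\tau^2)>0.$$

It remains to solve $R_i=0$. By (i) and $\bar p=0$, the last bracket in (9) has zero gradient in all its variables at the given point. Expanding the first bracket and using the convexity of the support functions, we obtain
$$R_i(\zeta_i(\tau),\bar l_i,b_i(\tau))\le\tau(\Delta_i+\bar b_i^T\eta)+o(\tau)=-\varepsilon\tau+o(\tau)<0.$$
Also, $\partial R_i/\partial l_i=-Q_i<0$ at the given point. We can thus fix $l_i^0$ slightly below $\bar l_i$ with $R_i(\bar\zeta_i,l_i^0,\bar b_i)>0$, and by continuity $R_i(\zeta_i(\tau),l_i^0,b_i(\tau))>0$ for small $\tau$. The intermediate value theorem gives a zero $l_i\in(l_i^0,\bar l_i)$ for each $i$. The resulting feasible point lowers every objective, a contradiction. This proves (11).

**Step 3: the dual constraints.** In (11), vary one of $a,z_i,r_i,x$ at a time, leaving the others at $0,\bar z_i,\bar r_i,\bar x$. Varying $a$ gives $\bar y\in A_2^{**}=A_2$. Varying $z_i$ and $r_i$ gives
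$$\bar y^T\bar z_i=S(\bar y|D_i),\qquad\bar l_i\bar y^T\bar r_i=\bar l_iS(\bar y|C_i).\tag{12}$$
Varying $x$ gives $S(x|W)\ge S(\bar x|W)$ on $A_1$. The choices $x=0$ and $x=2\bar x$ show that $S(\bar x|W)=0$. By (F2), there are $\bar w_i\in B_i$ and $\bar t_i\in E_i$ such that
$$c=\sum_i\bar\lambda_i\big(\nabla_x(f_i-\bar l_ig_i)(\bar x,\bar y)+\bar w_i+\bar l_i\bar t_i\big)\in W\cap A_1^*.$$
Now $0\le\bar x^Tc\le S(\bar x|W)=0$. Equality in the second inequality forces
$$\bar x^T\bar w_i=S(\bar x|B_i),\qquad\bar l_i\bar x^T\bar t_i=\bar l_iS(\bar x|E_i).\tag{13}$$

Consider the point $(\bar x,\bar y,\bar l,\bar w,\bar t,\bar\lambda,0)$. By (i), $\sum_i\bar\lambda_ic_i=c$ there, so (6) and (7) hold. We have already checked (8). Substituting (12) and (13) into (1), and using (i), gives (5). The point is therefore dual feasible with value $\bar l$. Under the hypotheses of Theorem 5, no dual feasible value $m$ has $m-\bar l\in K\setminus\{0\}$, so the point is efficient. □

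**Remark 7.** Theorem 6 has all the conclusions of [14, Theorem 11]. To compare the hypotheses, put
$$\bar a_i=\nabla_yf_i-\bar z_i+\nabla_yF_i-\bar l_i(\nabla_yg_i+\bar r_i+\nabla_yG_i),$$
evaluated at the efficient point.

1. Hypothesis (i) is unchanged. In (ii), definiteness is weakened to nonsingularity. In (iii), [14] lists the $2k$ vectors $\bar a_i,\bar b_i$ (with a pair of brackets omitted), and we need only the $\bar b_i$. Hypothesis (v) of [14], that $\bar l_i>0$, is dropped.
2. The inclusion $\mathbb R^k_+\subseteq K$ and the second order smoothness of the data are not listed in that theorem, but its proof relies on both. The inclusion is invoked just after [14, Eq. (26)], and second derivatives enter [14, Eqs. (15), (16), (18)].
3. The printed hypothesis (iv) says that $\bar p\ne0$ implies $\sum_i\bar p_i^T\bar a_i\ne0$. It is then applied to [14, Eq. (36)], which reads $\sum_i\bar p_i^T\bar b_i=0$. The hypothesis actually used is thus that $\bar p\ne0$ implies $\sum_i\bar p_i^T\bar b_i\ne0$, and this implies our (iv).

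The next example shows that the printed form of (iv) does not suffice.

**Example 8.** Take $k=1$, $K=\mathbb R_+$, $A_1=S_1=\mathbb R$, $A_2=\mathbb R^2_+$ and $S_2=\mathbb R^2$. Let all four compact sets be $\{0\}$, let $g=1$ and $G=\bar F=\bar G=0$, and let
$$F=-\tfrac12\|p\|^2,\qquad f=2+x(1-y_1-y_2)+y_1-y_2-\tfrac12\|y\|^2.$$
With $d=(1-x,-1-x)^T$ we have $b=d-y-p$, and (1) becomes
$$l=f+\tfrac12\|p\|^2=2+x+y^Tb+\tfrac12\|d-b\|^2.$$
Constraints (2) and (3) say that $b\le0$ and $y^Tb\ge0$. Hence every feasible point has
$$l\ge2+x+\tfrac12\max(1-x,0)^2\ge\tfrac52.$$
The value $5/2$ is attained at $\bar x=0$, $\bar y=0$, $\bar p=(1,0)^T$, so this point is efficient.

Here $J=-I$, the vectors $\bar a=(1,-1)^T$ and $\bar b=(0,-1)^T$ are independent, $\bar p^T\bar a=1$, and $\bar l>0$. The dual constraints require $v\ge0$ and $v_1+v_2=1$, and then $m=2+v_1-v_2-\frac12\|v\|^2\ge\frac12$. So the standing sign assumptions and all the printed hypotheses (i)–(v) of [14, Theorem 11] hold. Yet no dual feasible point has $v=\bar y=0$, and the conclusion fails.

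The corrected hypotheses can be satisfied. If $f$ is replaced by $1-(1+x)(y_1+y_2)-\frac12\|y\|^2$, the same computation gives $l\ge1$. Equality holds at $\bar x=0$, $\bar y=0$, $\bar p=0$, where $\bar b=(-1,-1)^T$, and Theorem 6 applies.

**Theorem 9 (Converse Duality Theorem).** *Let $f_i,g_i,\bar F_i,\bar G_i$ be twice continuously differentiable. Let $(\bar u,\bar v,\bar m,\bar w,\bar t,\bar\lambda,\bar q)$ be efficient for (EMNSD), let $\bar c_i$ be the value of $c_i$ there, and fix $\lambda=\bar\lambda$ in (EMNSP). Assume that:*

*(i) at $(\bar u,\bar v,0)$, all $\bar F_i,\bar G_i$ vanish together with their gradients in $x,y,q_i$, and all $F_i,G_i$ vanish together with their gradients in $p_i$;*

*(ii) each matrix $\nabla_{q_iq_i}(\bar F_i-\bar m_i\bar G_i)(\bar u,\bar v,\bar q_i)$ is nonsingular;*

*(iii) $\bar c_1,\dots,\bar c_k$ are linearly independent;*

*(iv) if $\bar q\ne0$, then $\bar q_i^T\bar c_i\ne0$ for some $i$.*

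*Then $\bar q=0$, and there are $\bar z_i\in D_i$ and $\bar r_i\in C_i$ such that $(\bar u,\bar v,\bar m,\bar z,\bar r,\bar\lambda,\bar p=0)$ is feasible for (EMNSP). If the hypotheses of Theorem 5 hold for the given dual point and every primal feasible point, then this point is efficient for (EMNSP).*

*Proof.* Make the interchanges
$$(x,y,l,z,r,p)\leftrightarrow(v,u,m,w,t,q),\qquad(A_1,S_1,B_i,E_i)\leftrightarrow(A_2,S_2,D_i,C_i),$$
$$(f_i,g_i,F_i,G_i)\leftrightarrow-(f_i,g_i,\bar F_i,\bar G_i),$$
reversing the order of the first two arguments of each function. They exchange $(N_i,Q_i,b_i)$ with $-(\hat N_i,\hat Q_i,c_i)$, and hence (1)–(4) with (5)–(8).

The proof of Theorem 6 now applies, except that the objectives are maximized and $\partial R_i/\partial l_i$ is positive. Accordingly, choose $l_i>\bar l_i$ in Step 1 and $l_i^0>\bar l_i$ in Step 2. The feasible points so constructed raise the objectives, which again contradicts efficiency. Step 3 is unchanged, and the last assertion follows from Theorem 5. □
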